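\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{How Many Linear Non-Gaussian Causal Models with Latent Variables Can Share One Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how ambiguous the causal effects in a linear non-Gaussian acyclic model can be when only $p_o$ of its $p$ variables are observed. Hoyer et al.\ bounded the number of total effect matrices that fit one distribution by $\binom{p}{p_o}$. Salehkaleybar et al.\ showed that, under faithfulness, this number is a product which never exceeds $(p/p_o)^{p_o}$. We ask how far their results extend without faithfulness. The possible values of each total effect can still be computed, in the same running time. However, we construct distributions that are compatible with $\binom{p-1}{p_o-1}\exp(-O(p_o^{1/3}))$ total effect matrices. We prove a matching upper bound for $p\ge p_o^{5/3}$, so the exponent $1/3$ is optimal. When half of the variables are latent, the worst case thus grows from at most $2^{p_o}$ to $4^{p_o-O(p_o^{1/3})}$. The same bounds govern faithful models at finite sample sizes: they give the length of the shortest list of candidate matrices that an estimator can report with a uniform guarantee.
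\end{abstract}

\section{Introduction}

Observational data rarely single out one causal explanation when some of the relevant variables have not been measured. An analyst must then report all explanations that fit. It is therefore important to know how large this set can be, and which assumptions keep it small.

For linear acyclic models with independent non-Gaussian noises and no latent variables, the set has one element, and faithfulness is not needed \citep{shimizu}. Suppose now that only $p_o$ of the $p$ variables are observed. \citet{hoyer} recover a mixing matrix by overcomplete Independent Component Analysis (ICA) and test each choice of $p_o$ columns for triangularity. This bounds the number of compatible total effect matrices by $\binom{p}{p_o}$. \citet{saleh} showed that the search is unnecessary for faithful models. The ancestral relations among the observed variables are then identifiable, and each observed variable $V_i$ chooses independently among $r_i$ columns. The number of solutions is $\prod_i r_i$, and since $\sum_i r_i\le p$, it is at most $(p/p_o)^{p_o}$.

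Later work narrowed this set under stronger forms of faithfulness or genericity, by using sparsity or knowledge of the graph \citep{adams,yang,schkoda,tramontano}. \citet{dai} characterized when two graphs generate the same family of distributions. However, these results do not count the models that fit a single, possibly unfaithful, distribution. On the negative side, \citet{genin} proved that the orientation of an edge cannot be decided with finite-sample error bounds, even under faithfulness, but did not quantify the resulting ambiguity. To our knowledge, the exponential gap between $(p/p_o)^{p_o}$ and $\binom{p}{p_o}$ has remained open.

We show that the binomial bound is nearly attained, and we find the order of the correction. Let $M(p_o,p)$ be the largest number of total effect matrices compatible with one distribution. Our main result is
\begin{equation}\label{eq:main}
M(p_o,p)=\binom{p-1}{p_o-1}\exp\big(-\Theta(p_o^{1/3})\big).
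\end{equation}
The lower bound holds for all $p\ge p_o\ge2$, and the upper bound for large $p_o$ and all $p\ge p_o^{5/3}$. Thus the product formula fails almost as badly as it could. In contrast, the possible values of each single effect can still be found as quickly as in the faithful case. We also show that \eqref{eq:main} is the optimal list length for estimation that is uniformly valid over faithful models.

The construction draws the supports of the mixing matrix from the ideal soliton distribution, which \citet{luby} introduced for erasure codes. Luby's decoding guarantee for a modified distribution, together with a union bound, would give a correction $\exp(-O(\sqrt{p_o}\log^3p_o))$. Reaching the exponent $1/3$ requires a direct analysis of a rare event, and the upper bound has to cover arbitrary supports.

Section 2 sets up the model. Section 3 describes the compatible effects without faithfulness. Section 4 proves \eqref{eq:main}, with three lemmas deferred to the appendices. Section 5 treats finite samples from faithful models, and Section 6 concludes.

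\section{Problem Definition}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The $c$-th column of a matrix $\bC$ is $\bC_{:,c}$, and its support is the set of rows in which it is nonzero. A \emph{family} $\cS=(S_c)_{c\in[m]}$ is a sequence of subsets of a ground set $X$. Repeated and empty sets are allowed.

\begin{definition}[Triangular basis]
A sequence $(v_1,c_1),\dots,(v_k,c_k)$ with distinct $v_j\in X$ is a \emph{triangular list} if
\[
v_j\in S_{c_j}\subseteq\{v_1,\dots,v_j\}\qquad\text{for all } j\le k.
\]
The indices $c_j$ are then distinct as well. If $k=|X|$, the set $T=\{c_1,\dots,c_k\}$ is a \emph{triangular basis}, and $v_1,\dots,v_k$ is an \emph{elimination order} for it. We say that $v_j$ \emph{owns} $c_j$ in $T$.
\end{definition}

Ownership depends only on $T$, because a system of distinct representatives must pick $v_1$ from $S_{c_1}$, then $v_2$ from $S_{c_2}$, and so on. We write $c_v(T)$, or $c_v$, for the index owned by $v$. Let $t(\cS)$ be the number of triangular bases, and let $t(n,m)$ be its maximum over families of $m$ subsets of $[n]$. An empty set lies in no basis, so the maximum is attained by a family of nonempty sets.

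\subsection{System Model}

A \emph{model} is a finite system $\bV=\bA\bV+\mathbf N$, where the nonzero entries of $\bA$ form a directed acyclic graph, and the coordinates of $\mathbf N$ are independent, non-constant and non-Gaussian. We observe $\bV_o=(V_1,\dots,V_{p_o})$. Entry $(j,i)$ of $\bB=(\bI-\bA)^{-1}$ is the total effect of $V_i$ on $V_j$. The \emph{total effect matrix} $\bB_o$ is the block of $\bB$ indexed by the observed variables. The following assumption of \citet{saleh} is in force only where we say so.

\begin{assumption}[Faithfulness]\label{as:faith}
Whenever a directed path leads from $V_i$ to $V_j$, we have $[\bB]_{j,i}\ne0$.
\end{assumption}

Take the observed rows of $\bB$, delete the zero columns, and merge proportional columns by adding their rescaled noises. This gives $\bV_o=\bC\bZ$, where the \emph{reduced mixing matrix} $\bC$ has $p_r$ nonzero, pairwise non-proportional columns, and $p_r$ is at most the number of variables. The coordinates of $\bZ$ are independent, and they are non-Gaussian by Cram\'er's theorem.

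\begin{proposition}[\citealp{eriksson}]\label{prop:ica}
Let $\bZ$ and $\tilde\bZ$ each have independent, non-constant, non-Gaussian coordinates. Let $\bC$ and $\tilde\bC$ each have nonzero, pairwise non-proportional columns. If $\bC\bZ$ and $\tilde\bC\tilde\bZ$ have the same law, then the columns of $\bC$ and $\tilde\bC$ agree up to order and scaling.
\end{proposition}

For a law $P$ of $\bV_o$, let $\cB(P)$ be the set of total effect matrices of all models that generate $P$. We define $M(p_o,p)$ as the maximum of $|\cB(P)|$ over the laws generated by models with $p_o$ observed variables and at most $p$ variables in total.

\section{Identifying Causal Effects without Faithfulness}

Fix $P$ and its reduced mixing matrix $\bC$, and let $\cS$ be the family of column supports of $\bC$. For a triangular basis $T$, let $\bB_T$ be the matrix whose $v$-th column is $\bC_{:,c_v}/[\bC]_{v,c_v}$. The next lemma is the search of \citet{hoyer} with its faithfulness check removed.

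\begin{lemma}\label{lem:bij}
The map $T\mapsto\bB_T$ is a bijection from the triangular bases of $\cS$ onto $\cB(P)$. The causal orders of the observed variables that are compatible with $P$ are the reversed elimination orders.
\end{lemma}

\begin{proof}
In a model that generates $P$, the matrix $\bB_o$ is unit triangular in any causal order. By Proposition \ref{prop:ica}, its columns are multiples of $p_o$ distinct columns of $\bC$. In reversed causal order, these form a triangular list. Hence $\bB_o=\bB_T$ for a unique $T$.

Conversely, given $T$, introduce a latent root $Z_c$ for each $c\notin T$, and set
\begin{equation}\label{eq:model}
\bV_o=(\bI-\bB_T^{-1})\bV_o+\bB_T^{-1}\sum_{c\notin T}\bC_{:,c}Z_c+\big([\bC]_{v,c_v}Z_{c_v}\big)_{v\in[p_o]} .
\end{equation}
The matrix $\bI-\bB_T^{-1}$ is strictly lower triangular in any reversed elimination order. So \eqref{eq:model} is a model. Its total effect matrix is $\bB_T$, and its solution is $\bC\bZ$.
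\end{proof}

\begin{example}
Let $V_i=Z_i+Z_{i+1}$ for $i\in[p_o]$. The supports are $\{1\},\{1,2\},\dots,\{p_o-1,p_o\},\{p_o\}$, and omitting any one of them leaves a triangular basis. Omitting the first gives the causal order $V_1,\dots,V_{p_o}$, and omitting the last gives the opposite order. Thus, without faithfulness, one latent variable can reverse the entire order.
\end{example}

We explore triangular bases with the peeling decoder for erasure codes \citep{luby}. For any family and any set $\eta$ of indices, put $F_0(\eta)=\emptyset$ and
\[
F_i(\eta)=F_{i-1}(\eta)\cup\{v:\ S_c\setminus F_{i-1}(\eta)=\{v\}\text{ for some }c\in\eta\}.
\]
We say that such an index $c$ \emph{delivers} $v$ in round $i$. The final set is $F_\infty(\eta)$.

\begin{lemma}\label{lem:peel}
The following hold for every family.
\\ (i) If $\eta\subseteq\eta'$, then $F_i(\eta)\subseteq F_i(\eta')$ for all $i$.
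\\ (ii) Peeling the indices of a triangular list delivers all its elements. Conversely, listing $F_i(\eta)$ by rounds, each element with one index that delivers it, gives a triangular list.
\\ (iii) If $\eta$ is contained in a triangular basis $T$, then only $c_v(T)$ can deliver $v$.
\\ (iv) If $T$ is a triangular basis, every triangular list can be completed by appending the missing elements $v$ in an elimination order of $T$, each with $c_v(T)$.
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow directly by induction. For (iii), consider the first round $i$ in which some $c_u$ delivers an element $v\ne u$. Then $u\in F_{i-1}(\eta)$, so $c_u$ delivered $u$ earlier. Hence $S_{c_u}\subseteq F_{i-1}(\eta)$, a contradiction. For (iv), every element that precedes an appended $v$ in the elimination order of $T$ also precedes it in the new list.
\end{proof}

Part (iv) reflects the fact that elimination orders form an antimatroid \citep{korte}. It allows us to treat each variable separately. Define
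\[
H_i=F_\infty(\{c:\ i\notin S_c\}),\qquad i\in[p_o].
\]

\begin{theorem}\label{thm:id}
Let $i\ne j$. Without any faithfulness assumption, the following hold.
\\ (a) Some compatible causal order puts $V_i$ before $V_j$ if and only if $j\in H_i$.
\\ (b) The compatible total effects of $V_i$ on $V_j$ are the ratios $[\bC]_{j,c}/[\bC]_{i,c}$ with $S_c\setminus H_i=\{i\}$.
\\ (c) Given $\bC$, all these sets can be computed in $O(p_o^2p_r)$ operations, and $\cB(P)$ can be enumerated with polynomial delay.
\end{theorem}

\begin{proof}
The indices that precede $i$ in a triangular list have supports avoiding $i$. So the elements that precede $i$ lie in $H_i$, and an index $c$ owned by $i$ satisfies $S_c\setminus H_i=\{i\}$. In particular, such an index exists. Conversely, for any such $c$, list $H_i$ by rounds, append $(i,c)$, and complete the list by Lemma \ref{lem:peel}(iv). With Lemma \ref{lem:bij}, this proves (a) and (b).

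Each $H_i$ takes $O(p_op_r)$ operations if we maintain the number of undelivered elements of every support. To enumerate the bases, keep a triangular list and a set $\eta$ that contains its indices and has $F_\infty(\eta)=[p_o]$. By Lemma \ref{lem:peel}(ii) and (iv), the list can be completed within $\eta$. If it is incomplete, choose $c\in\eta$ that extends it. Branch on appending $c$ or deleting $c$ from $\eta$, and discard the second branch if $F_\infty(\eta\setminus\{c\})\ne[p_o]$. Each basis occurs at exactly one leaf, every surviving branch contains a basis, and the depth is at most $p_r$.
\end{proof}

The bound $O(p_o^2p_r)$ is the one that \citet{saleh} obtain under Assumption \ref{as:faith}. What is lost is that different variables no longer choose their columns independently.

\section{Counting the Compatible Total Effect Matrices}

In this section, we first reduce the problem to one about set families. We then construct families with many triangular bases, and show that the construction is optimal.

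\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_1,\kappa_2,n_0>0$ with the following properties.
\\ (a) If $p\ge p_o\ge2$, then $M(p_o,p)\ge\binom{p-1}{p_o-1}\exp(-\kappa_1p_o^{1/3})$.
\\ (b) If $p_o\ge n_0$ and $p\ge p_o^{5/3}$, then $M(p_o,p)\le\binom{p-1}{p_o-1}\exp(-\kappa_2p_o^{1/3})$.
\end{theorem}

Note that $\binom{p-1}{p_o-1}=\frac{p_o}{p}\binom{p}{p_o}$. Taking $p_o=\lfloor p/2\rfloor$ gives $2^{p-O(p^{1/3})}$ compatible matrices, whereas $\prod_ir_i\le3^{p/3}$ for every faithful model with $p$ variables.

\subsection{Reduction to Set Families}

\begin{lemma}\label{lem:real}
For $m\ge n\ge1$, we have $t(n,m)\le M(n+1,m+1)\le(n+1)\,t(n,m)$.
\end{lemma}

\begin{proof}
Given nonempty sets $S_1,\dots,S_m\subseteq[n]$, define a matrix with columns $0,\dots,m$ by
\begin{equation}\label{eq:real}
\bC_{:,0}=\mathbf e_{n+1},\qquad \bC_{:,c}=c\,\mathbf e_{n+1}+\sum_{v\in S_c}\mathbf e_v\quad(c\in[m]),
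\end{equation}
where the $\mathbf e_v$ are the standard basis vectors. These columns are pairwise non-proportional, and only column $0$ has a singleton support. Thus every triangular list starts with $(n+1,0)$, and the triangular bases are the sets $\{0\}\cup T$ with $T$ a triangular basis of $(S_c)$. If there is one, \eqref{eq:model} is a model with $m+1$ variables and reduced mixing matrix $\bC$. Lemma \ref{lem:bij} gives the first inequality.

For the second, every triangular list starts with a singleton support $\{v\}$, and a reduced mixing matrix has at most one such column for each $v$. Deleting this column and row $v$ leaves a triangular basis of a family of at most $m$ subsets of an $n$-set.
\end{proof}

The same matrix shows that no efficiently computable formula can replace $\prod_ir_i$.

\begin{proposition}
Unless $\mathrm P=\mathrm{NP}$, the number $|\cB(P)|$ cannot be computed from $\bC$ in polynomial time.
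\end{proposition}

\begin{proof}
A matching in a bipartite graph is uniquely restricted if the submatrix of the biadjacency matrix on its endpoints can be permuted to triangular form. Finding the largest size of such a matching is NP-hard \citep{golumbic}. Given a graph with sides $[n]$ and $Y$ and no isolated vertices, take all singletons of $[n]$ and $k$ copies of the neighborhood of each $y\in Y$. A triangular basis consists of one copy for each $y$ covered by a uniquely restricted matching, together with the singletons of the uncovered elements of $[n]$. So there are $\sum_su_sk^s$ bases, where $u_s$ counts these matchings of size $s$. Applying \eqref{eq:real} for $k=0,\dots,n$ and interpolating would recover every $u_s$.
\end{proof}

\subsection{Constructing Families with Many Triangular Bases}

The ideal soliton distribution $\mu$ picks a size $d\in[n]$, with probability $1/n$ for $d=1$ and $1/(d(d-1))$ otherwise. It then picks a uniform subset of $[n]$ of that size.

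\begin{lemma}\label{lem:soliton}
The probability that $n$ independent sets drawn from $\mu$ form a triangular basis is at least $\exp(-251\,n^{1/3})$.
\end{lemma}

Appendix A contains the proof.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Put $n=p_o-1$ and $m=p-1$, and draw $m$ independent sets from $\mu$. Taking the expected number of triangular bases gives
\begin{equation}\label{eq:lower}
t(n,m)\ge\binom mn\exp(-251\,n^{1/3}).
\end{equation}
Now apply Lemma \ref{lem:real}.
\end{proof}

\begin{remark}
Excluding vanishing partial correlations among the observed variables does not prevent this behavior. Add one column of full support to \eqref{eq:real}, take noises of unit variance, and make all nonzero entries generic. No triangular basis is lost. The numerator of a partial correlation is a minor of $\bC\bC^T$, hence a polynomial in these entries. It is not the zero polynomial, because setting suitable entries to $0$ and $1$ gives $\bC\bC^T=\bI+\mathbf 1\mathbf 1^T$, whose partial correlations are all positive.
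\end{remark}

\subsection{Optimality of the Exponent}

Fix a family of $m\ge2n$ nonempty subsets of $[n]$ with $t(\cS)\ge1$. Let $\eta$ contain each index independently with probability $q=n/m$, and define $\Delta\ge0$ by
\begin{equation}\label{eq:delta}
e^{-\Delta}=\Pr(\eta\text{ is a triangular basis})=t(\cS)\,q^n(1-q)^{m-n}.
\end{equation}
Conditioned on this event, $\eta$ is a uniformly random triangular basis. The \emph{depth} $d(T)\le n$ of a basis is the least $i$ with $F_i(T)=[n]$.

Both small and large depths are costly. With few rounds, many indices compete to deliver the same element in the same round, and a basis must omit all but one of them. With many rounds, the peeling must survive for a long time while delivering few elements per round. The next two lemmas, proved in Appendices B and C, show that depth $d$ costs about $n/d$ and $d^2/n$, respectively. These costs balance at $d=n^{2/3}$.

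\begin{lemma}\label{lem:shallow}
If $T$ is a uniformly random triangular basis, then
\[
\Delta\ge\frac{n}{2(\E\,d(T)+1)}-\frac{n^2}{2m}.
\]
\end{lemma}

\begin{lemma}\label{lem:deep}
Let $r$ be a power of two, and let $b$ be a positive integer with $br^2\ge2^{21}n$. Then
\[
\Pr(\eta\text{ is a triangular basis of depth at least }br)\le2^{-b}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $n=p_o-1\ge3$ and $m=p-1$, so that $m\ge n^{5/3}\ge2n$. Take a family of nonempty sets that attains $t(n,m)$, and let $b=\lceil(\Delta+\ln n)/\ln2\rceil$. We claim that $b\ge2^{-28}n^{1/3}$.

We may assume $b\le n^{1/3}$. Let $r$ be the least power of two with $br^2\ge2^{21}n$. Then $br\le2^{11.5}\sqrt{nb}$. By Lemma \ref{lem:deep}, a uniform triangular basis has depth at least $br$ with probability at most $e^\Delta2^{-b}\le1/n$. Hence
\[
\E\,d(T)+1\le br+2\le2^{12}\sqrt{nb}.
\]
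Since $n^2/m\le n^{1/3}$, Lemma \ref{lem:shallow} gives
\[
n^{1/3}\ge b\ge\Delta\ge2^{-13}\sqrt{n/b}-\tfrac12n^{1/3},
\]
which proves the claim. It follows that $\Delta\ge2^{-29}n^{1/3}-\ln(2n)$.

The binomial variable $|\eta|$ has mode $n$, and $\Pr(|\eta|<2n)\ge1/2$ by Markov's inequality. So $\Pr(|\eta|=n)\ge1/(4n)$, and \eqref{eq:delta} yields
\begin{equation}\label{eq:upper}
\frac{t(n,m)}{\binom mn}=\frac{e^{-\Delta}}{\Pr(|\eta|=n)}\le8n^2\exp(-2^{-29}n^{1/3}).
\end{equation}
Apply Lemma \ref{lem:real}, and absorb the polynomial factors for large $n$.
\end{proof}

\begin{remark}
By averaging, the right side of \eqref{eq:upper} bounds the probability that $n$ independent sets from any one distribution form a triangular basis. This is the probability that an LT code is decoded from exactly $n$ packets, which \citet{hyytia} optimized for small $n$. Its maximum is therefore $\exp(-\Theta(n^{1/3}))$.
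\end{remark}

\section{Learning Faithful Models from Finite Samples}

The models of Theorem \ref{thm:main}(a) use exact cancellations, but they still limit what can be learned under Assumption \ref{as:faith}. We pass to unfaithful limits, as in \citet{robins}, and obtain a quantitative form of their conclusion.

Let $\mathcal M_K$ be the class of faithful models with $p$ variables, $p_o\ge2$ of them observed, whose noises are uniform on $[-1,1]$ and whose coefficients lie in $[-K,K]$. An \emph{$L$-list estimator} maps an i.i.d.\ sample of $\bV_o$ to at most $L$ matrices. It succeeds if one of them is within $1/3$ of $\bB_o$ in every entry.

\begin{theorem}\label{thm:list}~\\
(a) There is a $K$, depending only on $p_o$ and $p$, such that the following holds at every sample size. An $L$-list estimator that succeeds with probability at least $1/2$ on each model in $\mathcal M_K$ has $L\ge t(p_o-1,p-1)/2$.
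\\ (b) For every $K$, there is an $M(p_o,p)$-list estimator whose success probability tends to one uniformly over $\mathcal M_K$.
\end{theorem}

\begin{proof}
(a) Apply \eqref{eq:real} to an extremal family, with uniform noises $Z_c$, and let $P$ be the resulting law. For each triangular basis $T$, let $\bA_T$ be the coefficient matrix of \eqref{eq:model}. Since $[\bC]_{v,c_v}=1$, all noises of this model are uniform on $[-1,1]$, and $\bB_T$ is an integer matrix. Choose $K$ larger than the absolute values of the entries of all $\bA_T$.

On a fixed graph, the total effect of a variable on a descendant is a nonzero polynomial in the edge weights. So $\bA_T$ is a limit of coefficient matrices $\bA$ of models in $\mathcal M_K$. Along this sequence, $\bB_o$ tends to $\bB_T$. The law of $\bV$, which is uniform on $(\bI-\bA)^{-1}[-1,1]^p$, converges in total variation, and so does the law of a sample of fixed size. Hence, on a sample from $P$, the list contains a matrix within $2/5$ of $\bB_T$ with probability at least $1/2$. No matrix is this close to two distinct integer matrices. Summing over $T$ proves (a).

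(b) The acyclic matrices with entries in $[-K,K]$ form a compact set $\Theta$. Their observed laws $P_\bA$ are supported in one compact set. Both $\bB_o(\bA)$ and $P_\bA$ are continuous in $\bA$, the latter in the Wasserstein distance $W_1$. By compactness, each $\bA\in\Theta$ has a $\delta_\bA>0$ such that $W_1(P_{\bA'},P_\bA)<2\delta_\bA$ forces $\bB_o(\bA')$ to be within $1/3$ of a member of $\cB(P_\bA)$.

Cover all these laws by finitely many open balls with centers $P_{\bA_k}$ and radii $\delta_{\bA_k}$, and let $\delta$ be the least radius. Given the empirical law $\hat P$, choose $k$ with $W_1(\hat P,P_{\bA_k})<\frac32\delta_{\bA_k}$ and report $\cB(P_{\bA_k})$. If $\hat P$ is within $\delta/2$ of the true law, such a $k$ exists and the list succeeds. This event has probability tending to one uniformly over laws on a fixed compact set.
\end{proof}

By \eqref{eq:lower} and Theorem \ref{thm:main}(b), the optimal list length for large $K$ obeys \eqref{eq:main}, in the same ranges of $p$. For $p=2p_o$, each law in the class has at most $2^{p_o}$ compatible matrices. Yet no sample size makes lists shorter than $4^{p_o-O(p_o^{1/3})}$ uniformly valid.

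\section{Conclusions}

We examined which conclusions of \citet{saleh} depend on faithfulness. Efficient computation of the possible values of each total effect does not. Their count does: without faithfulness it is NP-hard to compute, and it can come within a factor $\exp(O(p_o^{1/3}))$ of $\binom{p-1}{p_o-1}$. The same quantity controls uniformly valid estimation of faithful models. We proved the matching upper bound only for $p\ge p_o^{5/3}$, because of the term $n^2/(2m)$ in Lemma \ref{lem:shallow}. Whether a still smaller correction is possible when $p$ is proportional to $p_o$ remains open.

\appendix

\section*{Appendix A. Proof of Lemma \ref{lem:soliton}}

\paragraph{Release times.}
Fix an ordering $\sigma=(v_1,\dots,v_n)$ of $[n]$. For a nonempty set $S$, let $a_\sigma(S)$ be the position of its last element. Let $b_\sigma(S)$ be the position of its second-to-last element, or $0$ if $|S|=1$. We use the uniform release property of $\mu$ \citep{luby}:
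\begin{equation}\label{eq:release}
\mu\{a_\sigma=a,\ b_\sigma=b\}=\frac1{n(n-b)},\qquad0\le b<a\le n.
\end{equation}
This is clear for $b=0$. For $b\ge1$, the identities $d(d-1)\binom nd=n(n-1)\binom{n-2}{d-2}$ and $\binom{n-2}{j}^{-1}=(n-1)\int_0^1x^j(1-x)^{n-2-j}\,dx$ give
\[
\sum_{d=2}^{b+1}\frac{\binom{b-1}{d-2}}{d(d-1)\binom nd}=\frac1n\int_0^1(1-x)^{n-1-b}\,dx=\frac1{n(n-b)}.
\]

For a map $\tau:[n]\to\{0,\dots,n-1\}$, let $\rho(c)$ be the rank of $(\tau(c),c)$ in lexicographic order. Call $\tau$ \emph{admissible} if $\tau(c)<\rho(c)$ for all $c$. For admissible $\tau$, let $E_{\sigma,\tau}$ be the event that $a_\sigma(S_c)=\rho(c)$ and $b_\sigma(S_c)=\tau(c)$ for all $c$. On this event, $S_1,\dots,S_n$ form a triangular basis.

These events are disjoint, because the sets determine $\sigma$, and hence $\tau$. Indeed, suppose that $v_1,\dots,v_k$ are known, where $k<n$. For $j\le k$, we have $\tau(c)\le j$ if and only if $|S_c\setminus\{v_1,\dots,v_j\}|\le1$. So we know the indices with $\tau(c)\le k$ and their ranks. By admissibility they include the index of rank $k+1$, and the only element of its set outside $\{v_1,\dots,v_k\}$ is $v_{k+1}$.

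By \eqref{eq:release}, the probability $\pi$ in the lemma therefore satisfies
\begin{equation}\label{eq:sum}
\pi\ge n!\sum_{\tau\text{ admissible}}\ \prod_{c}\frac1{n(n-\tau(c))}=n^{-n}\sum_{\tau\text{ admissible}}\ \prod_c\frac{n-\rho(c)+1}{n-\tau(c)}.
\end{equation}

\paragraph{A random walk.}
Put $\xi_k=|\tau^{-1}(k-1)|$ and $Q_k=\sum_{j\le k}(\xi_j-1)$ for $k\in[n]$. Then $Q_n=0$, and $\tau$ is admissible exactly when all $Q_k\ge0$. In that case, $Q_k$ counts the indices with $\tau(c)<k<\rho(c)$. Telescoping each factor gives
\[
\prod_c\frac{n-\rho(c)+1}{n-\tau(c)}=\prod_{k=1}^{n-1}\Big(\frac{n-k}{n-k+1}\Big)^{Q_k}\ge\exp\Big(-\sum_{k=1}^{n-1}\frac{Q_k}{n-k}\Big).
\]
There are $n!/\prod_k\xi_k!$ maps with given $\xi$, and $n!/n^n\ge e^{-n}$. From now on, let the $\xi_k$ be independent Poisson variables of mean one. Then \eqref{eq:sum} implies
\begin{equation}\label{eq:walk}
\pi\ge\E\Big[\exp\Big(-\sum_{k=1}^{n-1}\frac{Q_k}{n-k}\Big)\mathbf 1\{Q_k\ge0\text{ for all }k,\ Q_n=0\}\Big].
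\end{equation}

\paragraph{Confining the walk.}
We keep $Q_k$ below a multiple of $(n-k)^{1/3}$. Such cube-root corridors are familiar from branching random walks \citep{fang}. Let $L\ge1$ and $h=\lceil L^{1/3}\rceil$. We claim that, with probability at least $e^{-17h}$, the walk started at $0$ stays in $[0,8h]$ for $L$ steps and ends at $0$.

Steps of size $-1$, $0$ and $1$ have probabilities $1/e$, $1/e$ and $1/(2e)$. If $L\le12h$, let the walk stay at $0$. Otherwise, begin with $4h$ steps of size $1$, and cut the next $L-12h$ steps into at most $h$ runs of length at most $h^2$.

Consider a run that starts in $[2h,6h]$. By Kolmogorov's inequality, the walk moves a distance $2h$ or more from its starting point during the run with probability at most $1/4$. A Poisson variable with integer mean has its mean as a median \citep{choi}. So the net increment is nonnegative with probability at least $1/2$, and likewise nonpositive. Ask for the sign that points toward $4h$. With probability at least $1/4$, the run then stays in $[0,8h]$ and ends in $[2h,6h]$. In the last $8h$ steps, descend to $0$ by unit steps and stay there. The total probability is at least $(2e)^{-4h}4^{-h}e^{-8h}\ge e^{-17h}$, as claimed.

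Now split the steps $1,\dots,n-1$ into the blocks $\{k:2^j\le n-k<2^{j+1}\}$. Block $j$ has length $L_j\le2^j$. Apply the claim to each block, with $h_j=\lceil L_j^{1/3}\rceil$, and require $\xi_n=1$. Block $j$ then contributes at most $8h_j$ to the sum in \eqref{eq:walk}. Also,
\[
\sum_jh_j\le\sum_{0\le j\le\log_2n}2\cdot2^{j/3}\le10\,n^{1/3}.
\]
Thus $\pi\ge\exp(-1-25\sum_jh_j)\ge\exp(-251\,n^{1/3})$. \qed

\section*{Appendix B. Proof of Lemma \ref{lem:shallow}}

We attach disjoint events to the bases, in the manner of external activities for matroids \citep{crapo}. We then estimate their probabilities by exchanging one index at a time.

\paragraph{Substitutes.}
For a triangular basis $T$ and $v\in[n]$, put $T^v=T\setminus\{c_v(T)\}$ and $G=F_\infty(T^v)$. By Lemma \ref{lem:peel}(iii), $v\notin G$. Under both $T$ and $T^v$, an element $u\in G$ is delivered by $c_u$, one round after the last element of $S_{c_u}\setminus\{u\}\subseteq G$, or in round $1$ if this set is empty. By induction,
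\begin{equation}\label{eq:cavity}
F_i(T^v)=F_i(T)\cap G\qquad\text{for all }i.
\end{equation}

Call $c$ a \emph{substitute} for $v$ if $S_c\setminus G=\{v\}$, and let $R_v$ be the set of substitutes. The \emph{level} of $c\in R_v$ is the least $i$ with $S_c\setminus\{v\}\subseteq F_i(T^v)$. For fixed $v$, the substitutes and their levels depend only on $T^v$. By \eqref{eq:cavity}, the level is also the least $i$ with $S_c\setminus\{v\}\subseteq F_i(T)$, so it lies in $\{0,\dots,d(T)\}$.

Fix an elimination order of $T$. All elements before $v$ lie in $G$, so every index $c$ is a substitute for the last element of $S_c$. Hence
\begin{equation}\label{eq:subs}
c_v(T)\in R_v\qquad\text{and}\qquad\sum_v|R_v|\ge m.
\end{equation}

\paragraph{Disjoint events.}
Let $U_v$ consist of the substitutes $c>c_v(T)$ for $v$ that have the same level as $c_v(T)$, and put $U(T)=\bigcup_vU_v$. If this level is $i$, then $T$ delivers $v$ in round $i+1$. For $c\in U_v$, the set $S_c\setminus F_j(T)$ has at least two elements for $j<i$, equals $\{v\}$ for $j=i$, and is empty for $j>i$. So the sets $U_v$ are pairwise disjoint, and by Lemma \ref{lem:peel}(iii) they are disjoint from $T$.

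It also follows, by induction on $j$, that $F_j(\eta)=F_j(T)$ whenever $T\subseteq\eta\subseteq T\cup U(T)$. Such an $\eta$ determines $T$, since $c_v(T)$ is the smallest index in $\eta$ that delivers $v$. The events $\{T\subseteq\eta\subseteq T\cup U(T)\}$ are therefore disjoint. For uniform $T$, \eqref{eq:delta} and Jensen's inequality give
\[
1\ge\sum_Tq^n(1-q)^{m-n-|U(T)|}=e^{-\Delta}\,\E(1-q)^{-|U(T)|}\ge\exp\big(-\Delta+q\,\E|U(T)|\big).
\]
Thus
\begin{equation}\label{eq:active}
\Delta\ge q\sum_v\E|U_v|.
\end{equation}

\paragraph{Exchanging one index.}
For $c\in R_v$, list $G$ by rounds, append $(v,c)$, and complete the list using $T$ as in Lemma \ref{lem:peel}(iv). This shows that $T^v\cup\{c\}$ is a triangular basis in which $v$ owns $c$. By \eqref{eq:subs}, every basis $T'$ with $(T')^v=T^v$ has this form. So, given $T^v$, the index $c_v(T)$ is uniform on $R_v$.

Suppose that $R_v$ has $k$ nonempty levels, of sizes $a_1,\dots,a_k$. By the Cauchy--Schwarz inequality,
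\[
\E\big[|U_v|\ \big|\ T^v\big]=\sum_{j=1}^k\frac{a_j}{|R_v|}\cdot\frac{a_j-1}2\ge\frac{|R_v|}{2k}-\frac12.
\]
Take expectations and use $k\le d(T)+1$. Summing over $v$, then applying \eqref{eq:subs} and Jensen's inequality, we get
\[
\sum_v\E|U_v|\ge\E\,\frac{m}{2(d(T)+1)}-\frac n2\ge\frac m{2(\E\,d(T)+1)}-\frac n2.
\]
With \eqref{eq:active} and $q=n/m$, this proves the lemma. \qed

\section*{Appendix C. Proof of Lemma \ref{lem:deep}}

The lemma resembles the height bound for conditioned branching processes of \citet{addario}. An arbitrary family has no branching structure, so we use the influence inequality for decision trees of \citet{odonnell}, and derive the version that we need. Steps 1--3 hold for every family and every $q\le1/2$. We write $F_i$ for $F_i(\eta)$.

An index $c$ is \emph{exposed} in the first round $i$ with $|S_c\setminus F_{i-1}|\le1$. If $c\in\eta$, then $S_c\subseteq F_i$, so $c$ can deliver only in that round. We may run the peeling by revealing whether $c\in\eta$ only when $c$ is exposed. Given the history of the first $i$ rounds, the unexposed indices still belong to $\eta$ independently with probability $q$. The later rounds are the peeling of the residual family $(S_c\setminus F_i)$, with $c$ unexposed. Hence a bound that holds for all families also holds conditionally after any given round.

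Call round $i$ \emph{clean} if the number of members of $\eta$ exposed in it is positive and equals $|F_i\setminus F_{i-1}|$. These members then deliver distinct elements, one each. If $\eta$ is a triangular basis, all rounds up to its depth are clean, because each $v$ is delivered by $c_v$ in the round in which $c_v$ is exposed.

\paragraph{Step 1: Bounding the total influence.}
For positive integers $r$ and $y$, let $f(\eta)=\min(|F_r(\eta)|,y)$ and
\[
I(\eta)=\sum_{c\in\eta}\big(f(\eta)-f(\eta\setminus\{c\})\big).
\]
By Lemma \ref{lem:peel}(i), $I\ge0$. We claim that
\begin{equation}\label{eq:infl}
\E I\le y^{3/2}.
\end{equation}

Compute $f$ by membership queries as follows. In round $i$, go through the indices in increasing order. Query a not yet queried $c$ if $S_c\setminus F_{i-1}=\{v\}$ and $v$ has not yet been found. Stop after $y$ positive answers, or after round $r$. The number of positive answers is $f$.

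Let $J$ be the set of queried indices, and let $D=\sum_{c\in J}(\mathbf 1\{c\in\eta\}-q)$. This is a sum of martingale differences, so $\E D=0$ and
\[
\E D^2=q(1-q)\,\E|J|=(1-q)\,\E f\le(1-q)y.
\]
The event $c\in J$ does not depend on whether $c\in\eta$. Outside this event, neither does $f$. Therefore
\[
\E[fD]=q(1-q)\sum_c\E\big[f(\eta\cup\{c\})-f(\eta\setminus\{c\})\big]=(1-q)\,\E I.
\]
On the other hand, $\E[fD]=\E[(f-y/2)D]\le\frac y2\sqrt{(1-q)y}$. As $q\le1/2$, this proves \eqref{eq:infl}.

\paragraph{Step 2: Balanced windows.}
We claim that, for every $x>0$ and every positive integer $s$,
\begin{equation}\label{eq:window}
\Pr\big(\text{rounds }1,\dots,2s\text{ are clean},\ |F_{2s}|\le x,\ |F_{2s}\setminus F_s|\ge x/16\big)\le\frac{16\sqrt x}{s}.
\end{equation}
The event is empty if $x<1$. Otherwise, use Step 1 with $r=2s$ and $y=\lfloor x\rfloor$, and suppose that the event occurs.

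The members of $\eta$ exposed in the first $r$ rounds form a triangular basis $T$ on the ground set $F_r$. Let $\eta'\subseteq\eta$. By Lemma \ref{lem:peel}(i), only members of $T$ can deliver in the first $r$ rounds for $\eta'$. By Lemma \ref{lem:peel}(iii), $v\in F_r(\eta')$ then requires both $c_v\in\eta'$ and $S_{c_v}\subseteq F_r(\eta')$.

If $\eta$ delivers $v$ in round $i\ge2$, then $S_{c_v}$ contains an element delivered in round $i-1$. Following such elements back to round $1$ gives $i$ distinct indices, and deleting any one of them removes $v$ from $F_r$. Since $|F_r|\le y$, we obtain
\[
I(\eta)\ge\sum_{i\le r}i\,|F_i\setminus F_{i-1}|\ge sx/16.
\]
Markov's inequality and \eqref{eq:infl} give \eqref{eq:window}.

\paragraph{Step 3: Arbitrary windows.}
We claim that, for $r=2^k$ and $x>0$,
\begin{equation}\label{eq:block}
\Pr\big(\text{rounds }1,\dots,r\text{ are clean},\ |F_r|\le x\big)\le\frac{64\sqrt x}{r}.
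\end{equation}
We may assume $x<r^2$. For $0\le j\le k$, let $Y_j$ be the number of elements delivered in the last $r2^{-j}$ of these rounds. On the event, $Y_0\le x$ and $Y_k\ge1>x16^{-k}$. So some $j<k$ has $Y_j\le x16^{-j}$ and $Y_{j+1}>x16^{-j-1}$.

For each $j$, apply \eqref{eq:window} conditionally after round $r-r2^{-j}$, with $s=r2^{-j-1}$ and with $x16^{-j}$ in place of $x$. The resulting bound is $32\cdot2^{-j}\sqrt x/r$. Summing over $j$ proves \eqref{eq:block}.

\paragraph{Step 4: Many windows.}
Take $r$ and $b$ as in the lemma, and put $x=2^{-20}r^2$. Divide the first $br$ rounds into $b$ blocks of $r$ rounds. Call a block \emph{thin} if all its rounds are clean and it delivers at most $x$ elements. By \eqref{eq:block}, each block is thin with probability at most $1/16$, given the history before it.

If $\eta$ is a triangular basis of depth at least $br$, then all these rounds are clean, and at most $n/x\le b/2$ blocks deliver more than $x$ elements. So at least $b/2$ blocks are thin. A union bound over the set of thin blocks bounds the probability by $2^b\,16^{-b/2}=2^{-b}$. \qed

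\end{document}
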